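\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[left=2cm,right=2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumerate,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Xc}{\mathcal{X}_{\mathrm c}}
\newcommand{\Xd}{\mathcal{X}_{\mathrm d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title[A parity law for energy-optimal control]{A parity law for energy-optimal control of discretized linear port-Hamiltonian systems}
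\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the Runge--Kutta methods that preserve strict dissipativity of energy-optimal control problems for all linear port-Hamiltonian systems, when the input is bounded and held constant over each step. They are the A-stable methods, except those that are energy-preserving and have a stability function of odd degree. Thus Gauss collocation with an even number of stages succeeds at every step size, whereas with an odd number of stages it fails on a fixed system at every step size. In the even case the storage function is a quartic correction of the Hamiltonian, and the dissipation rate is quartic in the distance to the conservative subspace. In general no storage function gives a better exponent. Nevertheless, we prove that the squared distances along optimal trajectories are summable uniformly in the horizon. This turnpike result assumes reachability and bounded optimal trajectories, the latter being automatic for asymptotically stable systems.
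\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The energy supplied to a port-Hamiltonian (pH) system is either stored or dissipated. A state transition with minimal energy supply is therefore one with minimal dissipation, and on long horizons it runs close to the set $\M$ on which nothing is dissipated. This was made precise for linear systems in \cite{Schaller21}, in terms of strict dissipativity and a subspace turnpike property, and extended to descriptor and nonlinear systems in \cite{Faulwasser22,Karsai24}. Both properties are basic to economic model predictive control \cite{FGM18}, which works with a discretized model.

Many discretizations have an exact energy balance. Examples are Gauss collocation for quadratic Hamiltonians \cite{Kotyczka19,Mehrmann19} and discrete gradient schemes, see \cite{KarsaiSchulze26} for a recent one. Sarkar, Singh, Schaller and Worthmann \cite{SSSW25} observed that such a balance does not suffice. They show that, for the implicit midpoint rule, the Hamiltonian certifies strict dissipativity only under a restrictive condition on the optimal controls, and they find numerically that the turnpike disappears. Their remedy is a difference-differential representation (DDR), which also applies to nonlinear systems. In general it is only first-order accurate, and it replaces $\M$ by a set that depends on the step size.

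The midpoint rule is the one-stage Gauss method. We ask whether its failure is shared by the other energy-preserving methods, and whether a different storage function can repair it. For linear systems with bounded, piecewise constant inputs, the answer depends on a parity. Gauss methods with $2,4,6,\dots$ stages always yield problems that are strictly dissipative with respect to the original subspace $\M$. For $1,3,5,\dots$ stages there is a system, with as many states and inputs as stages, for which no storage function exists at any step size. Likewise, holding each input over two midpoint steps always works, while holding it over three does not. These are instances of a classification of all Runge--Kutta methods (Theorem~\ref{th:main}). In particular, one can have an exact energy balance, an integrator of arbitrarily high order and the correct turnpike subspace together.

The price is that the dissipation rate is in general only quartic. The usual argument then bounds the sum of the fourth powers of the distances to $\M$, whereas the sum turnpike property of \cite{SSSW25} concerns their squares. We prove that this stronger property still holds, under reachability and boundedness assumptions similar to those of \cite{SSSW25} (Theorem~\ref{th:turnpike}).

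The value $(-1)^s$ at infinity of the stability function of the $s$-stage Gauss method is well known to matter for stiff and differential-algebraic equations \cite{HW96}. Oscillations in midpoint discretizations of optimal control problems are studied in \cite{Bijalwan23}. To our knowledge, the parity has not been connected with strict dissipativity before. Our storage function comes from the integration by parts behind the Gagliardo--Nirenberg inequality $\|f'\|_{L^4}^2\le 3\|f\|_{L^\infty}\|f''\|_{L^2}$, and the turnpike proof borrows cut-offs and differences from elliptic regularity theory, see \cite{Nirenberg59}. That proof also uses flat outputs and the Smith form, which were applied to exponential turnpikes of linear-quadratic problems in \cite{FLT26}.

Section~\ref{se:prelims} states the problem, and Section~\ref{se:loss} computes the energy lost in one step. Section~\ref{se:parity} contains the classification, an exact criterion for the midpoint rule and an extension to nonlinear damping. The turnpike property is proved in Section~\ref{se:turnpike}. Section~\ref{se:examples} revisits the two examples of \cite{SSSW25}, and Section~\ref{se:conclusion} concludes.\medskip

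\noindent{\bf Notation:} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the $\ell^2$ norm and inner product of sequences. The shift is $(\sigma\xi)_k=\xi_{k+1}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The letter $c$ denotes positive constants that may change from line to line. They may depend on the system, the method and the step size, but never on the horizon.

\section{Preliminaries and problem description}\label{se:prelims}
Consider the linear pH system
\begin{equation}\label{eq:ph}
\dot x=(J-R)Qx+Bu,\qquad y=B^\top Qx,
\end{equation}
with $J=-J^\top$, $R=R^\top\ge0$, $Q=Q^\top>0$ in $\R^{n\times n}$ and $B\in\R^{n\times m}$. Its Hamiltonian is $H(x)=\frac12x^\top Qx$, and its conservative subspace is $\M=\ker RQ$. Throughout, the input set $\U\subset\R^m$ is compact and convex with $0\in\operatorname{int}\U$.

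In all computations we use the coordinates $Q^{1/2}x$, so that $Q=I$. We put $A=J-R$ and $C=R^{1/2}$. Then $|Cx|$ and $\dist(x,\M)$ are bounded by constant multiples of each other. By \cite[Lemma~2]{Schaller21} there is an orthogonal decomposition
\begin{equation}\label{eq:split}
\R^n=\Xc\oplus\Xd
\end{equation}
into subspaces invariant under $J$ and $R$, such that $R=0$ on $\Xc$ and $A$ is Hurwitz on $\Xd$.

Let $\mathsf A=(a_{ij})\in\R^{s\times s}$ and $b\in\R^s$, with $\sum_ib_i=1$, define a Runge--Kutta method. A step $x\mapsto x^+$ of size $h>0$ with constant input $u$, and the energy supplied during it, are given by
\begin{equation}\label{eq:rk}
\begin{gathered}
X_i=x+h\sum\nolimits_ja_{ij}(AX_j+Bu),\qquad \hat x=\sum\nolimits_ib_iX_i,\\
x^+=x+h(A\hat x+Bu),\qquad l(x,u)=h\,u^\top B^\top\hat x .
\end{gathered}
\end{equation}
Only step sizes for which $I-h\mathsf A\otimes A$ is invertible are considered. For Gauss methods this excludes none. Writing $x^+=Fx+Gu$, we obtain the optimal control problem
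\begin{equation}\label{eq:ocp}\tag{DT-OCP}
\min_{u_k\in\U}\ \sum\nolimits_{k=0}^{N-1}l(x_k,u_k)\quad\text{s.t.}\quad x_{k+1}=Fx_k+Gu_k,\quad x_0=x^0,\quad x_N=x^{\mathrm f}.
\end{equation}
For the midpoint rule this is the problem of \cite[Section~3]{SSSW25}.

\begin{definition}\label{de:diss}
Problem \eqref{eq:ocp} is strictly dissipative with respect to a set $\M'\subset\R^n$ if there are a storage function $S:\R^n\to[0,\infty)$ and a rate $\alpha\in\mathcal K_\infty$ such that
\begin{equation}\label{eq:diss}
S(x^+)-S(x)\le l(x,u)-\alpha(\dist(x,\M'))\qquad\text{for all }x\in\R^n,\ u\in\U .
\end{equation}
\end{definition}
In \cite[Definition~2]{SSSW25} the inequality is required only along optimal trajectories, so our positive results carry over. The negative ones carry over as well, provided $S$ and $\alpha$ do not depend on the boundary data and the horizon. Indeed, every step in our counterexamples is optimal for its own end points and $N=1$.

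\begin{problem}
Which Runge--Kutta methods make \eqref{eq:ocp} strictly dissipative with respect to $\M$ for every system \eqref{eq:ph}, and do they also retain the turnpike property?
\end{problem}

The answer involves only the stability function
\[
\rho(z)=1+z\phi(z),\qquad \phi(z)=b^\top(I-z\mathsf A)^{-1}\mathbf 1 .
\]
The method is \emph{A-stable} if $|\rho(z)|\le1$ for $\re z\le0$. We call it \emph{energy-preserving} if it is A-stable and $|\rho(\ii\omega)|=1$ for all $\omega\in\R$. Its \emph{degree} is that of the rational function $\rho$ in lowest terms. The $s$-stage Gauss method is energy-preserving of degree $s$ and has order $2s$ \cite{HW96}. A composition of $s$ midpoint steps of size $h/s$ is also energy-preserving of degree $s$.

\section{The loss of a Runge--Kutta step}\label{se:loss}
We define the \emph{loss} of a step by
\[
D(x,u)=l(x,u)-H(x^+)+H(x).
\]
As the end points are fixed, \eqref{eq:ocp} minimizes the total loss. We put $\delta=x^+-x$, $\bar x=\frac12(x+x^+)$ and
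\[
\chi(z)=\frac12\,\frac{\rho(z)+1}{\rho(z)-1}-\frac1z .
\]
This function is regular at $0$ because $\phi(0)=1$, and it satisfies
\begin{equation}\label{eq:rechi}
\re\Big(\chi(z)+\frac1z\Big)=\frac{|\rho(z)|^2-1}{2|\rho(z)-1|^2}.
\end{equation}

\begin{lemma}\label{le:loss}
If $\phi(hA)$ is invertible, then $\hat x=\bar x-\chi(hA)\delta$ and
\begin{equation}\label{eq:loss0}
D=h|C\hat x|^2-\delta^\top\chi(hA)\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $v=Ax+Bu$ and $\psi(z)=(\phi(z)-1)/z$. Solving the stage equations gives $\delta=h\phi(hA)v$ and $\hat x=x+h\psi(hA)v$. The first claim follows because $\chi=\frac12-\psi/\phi$. Moreover, $l=\hat x^\top(\delta-hA\hat x)=\hat x^\top\delta+h|C\hat x|^2$ and $H(x^+)-H(x)=\bar x^\top\delta$. Subtracting yields \eqref{eq:loss0}.
\end{proof}

For an A-stable method, \eqref{eq:rechi} shows that $z\mapsto 1/z-\chi(-z)$ is a rational positive real function. Its poles on the imaginary axis and at infinity are therefore simple with positive residues, and what remains after removing them is given by the Poisson formula \cite{Cauer32}. This means that
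\begin{equation}\label{eq:cauer}
\chi(z)=\gamma z+\int_\R\frac{z}{z^2+\omega^2}\,\mathrm d\mu(\omega),\qquad\re z<0 .
\end{equation}
Here $\gamma\ge0$, and the symmetric measure $\mu\ge0$ consists of the bounded rational density $-\frac1\pi\re\chi(\ii\omega)$ and of atoms at finitely many distinct points $\pm\omega_1,\dots,\pm\omega_q\neq0$.

The density vanishes identically exactly when the method is energy-preserving. In that case the poles of $\chi+1/z$ are $0$, $\pm\ii\omega_j$ and, if $\gamma>0$, the point $\infty$. Since $\chi+1/z$ is a M\"obius transform of $\rho$, the degree of an energy-preserving method is
\begin{equation}\label{eq:degree}
2q+1\quad\text{if }\gamma=0,\qquad\qquad 2q+2\quad\text{if }\gamma>0 .
\end{equation}
For instance, the Gauss methods with one, two and three stages have $\chi(z)=0$, $z/12$ and $5z/(z^2+60)$. Two midpoint half-steps give $\chi(z)=z/16$.

The scheme \eqref{eq:rk} decouples along \eqref{eq:split}, and $D$ is the sum of the losses of the two subsystems. We compute them separately.

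\begin{lemma}\label{le:squares}
Let the method be A-stable. The loss of the subsystem on $\Xc$ is nonnegative, and it is zero if the method is energy-preserving. If $A$ is Hurwitz, then $\phi(hA)$ is invertible and
\begin{equation}\label{eq:loss}
\frac Dh=|C\bar x-C\chi(hA)\delta|^2+\gamma|C\delta|^2+\int_\R|C(hA-\ii\omega I)^{-1}\delta|^2\,\mathrm d\mu(\omega).
\end{equation}
\end{lemma}
\begin{proof}
On $\Xc$ the matrix $A$ is skew-symmetric and $C=0$. If $\phi(hA)$ is invertible there, the first claim follows from \eqref{eq:rechi}, \eqref{eq:loss0} and the spectral theorem. This covers all but finitely many $h$, and the rest follow by continuity.

Let $A$ be Hurwitz. The maximum principle gives $|\rho|<1$, hence $\phi\ne0$, in the open left half-plane. We have $-\delta^\top hA\delta=h|C\delta|^2$. For $v=(hA-\ii\omega I)^{-1}\delta$ we have
\[
-\re(\delta^\top v)=-\re\big(v^*(hA-\ii\omega I)v\big)=h|Cv|^2 .
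\]
Now insert \eqref{eq:cauer} into \eqref{eq:loss0} and use $\frac{2z}{z^2+\omega^2}=\frac1{z-\ii\omega}+\frac1{z+\ii\omega}$.
\end{proof}

\section{Strict dissipativity and parity}\label{se:parity}
Formula \eqref{eq:loss} explains the role of the parity. If $\gamma>0$, a step without loss leaves $Cx$ unchanged and increases $C\chi(hA)x$ by $Cx$. Such steps may exist outside $\M$, but repeating them makes the state drift. The next lemma turns this drift into a storage function.

\begin{lemma}\label{le:quartic}
Fix $L\in\R^{n\times n}$, $\tau\in\{1,-1\}$ and $c_0>0$. Put $S_1(x)=\tau|Cx|^2(Cx)^\top Lx$, and consider the condition
\begin{equation}\label{eq:drift}
|C(x^+-\tau x)|+|Cx-L(x^+-\tau x)|\le c_0\sqrt D .
\end{equation}
\begin{enumerate}[1)]
\item For every bounded set of triples $(x,x^+,D)$ satisfying \eqref{eq:drift} there is $c_1>0$ such that, on this set,
\[
S_1(x^+)-S_1(x)\ge\tfrac12|Cx|^4-c_1D .
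\]
\item Suppose that the method is energy-preserving, that $L=0$ on $\Xc$ and that every step satisfies \eqref{eq:drift}. Then \eqref{eq:ocp} is strictly dissipative with respect to $\M$, with a continuous storage function and $\alpha(t)=ct^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $p=Cx$, $p^+=Cx^+$ and $\Theta(p)=|p|^2p$. Then
\[
S_1(x^+)-S_1(x)-|p|^4=\Theta(p)^\top\big(L(x^+-\tau x)-p\big)+\big(\Theta(\tau p^+)-\Theta(p)\big)^\top Lx^+ .
\]
By \eqref{eq:drift}, the first term has modulus at most $c_0|p|^3\sqrt D$, and $|\Theta(\tau p^+)-\Theta(p)|\le c(|p|^2+D)\sqrt D$. On a bounded set, the modulus of the right-hand side is thus at most $c(|p|^2\sqrt D+D)\le\frac12|p|^4+c_1D$.

2) It suffices to find a continuous $S_2\ge0$ with $S_2(x^+)-S_2(x)\le D-c|Cx|^4$, and to take $S=H+S_2$. The quantities $Cx$, $Lx$ and $D$ do not depend on the component of $x$ in $\Xc$, so we may assume that $A$ is Hurwitz.

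Then $F=\rho(hA)$ has spectral radius less than one. As $\U$ is bounded, there are a norm $|\cdot|_*$ and numbers $\lambda\in(0,1)$, $r_0>0$ with $|x^+|_*\le\lambda\max\{|x|_*,r_0\}$ for all $u\in\U$. The function $V(x)=\max\{|x|_*,\lambda r_0\}^4$ never increases along a step, and it decreases by at least $(1-\lambda^4)|x|_*^4$ if $|x|_*\ge r_0$.

Let $c_1$ be the constant from 1) for the steps with $|x|_*\le r_0$, and set $S_2=c_2V-S_1/c_1$ with $c_2>0$. These steps satisfy
\[
S_2(x^+)-S_2(x)\le D-|Cx|^4/(2c_1).
\]
If $|x|_*\ge r_0$, then $|S_1(x)|$, $|S_1(x^+)|$ and $|Cx|^4$ are at most $c|x|_*^4$, while $D\ge0$. For large $c_2$ the same inequality therefore holds for these steps too, and $S_2\ge0$.
\end{proof}

The counterexamples use a chain that is damped at one end. Let $\Sigma_d$ be the system \eqref{eq:ph} with
\[
n=m=d,\qquad Q=B=I,\qquad R=e_1e_1^\top,\qquad J=\sum\nolimits_{i=1}^{d-1}(e_ie_{i+1}^\top-e_{i+1}e_i^\top).
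\]
The pair $(e_1^\top,A)$ is observable, since $A$ is tridiagonal with nonzero superdiagonal entries. Hence $\Xc=\{0\}$ and $A$ is Hurwitz.

\begin{theorem}\label{th:main}
A Runge--Kutta method makes \eqref{eq:ocp} strictly dissipative with respect to $\M$ for all systems \eqref{eq:ph} and all step sizes if and only if it is A-stable and is not energy-preserving of odd degree. More precisely, the following holds.
\begin{enumerate}[(i)]
\item If the method is not A-stable, then for every $h$ some system has a periodic trajectory with negative total supply.
\item If it is A-stable but not energy-preserving, then \eqref{eq:diss} holds with $\M'=\M$, $S=H$ and $\alpha(t)=ct^2$.
\item If it is energy-preserving of even degree $d$, then \eqref{eq:diss} holds with $\M'=\M$, a continuous $S$ and $\alpha(t)=ct^4$. For $\Sigma_d$ and every $h$, the choice $S=H$ is impossible, and any valid pair $(S,\alpha)$ satisfies $\alpha(t)=O(t^4)$ as $t\to0$.
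\item If it is energy-preserving of odd degree $d$, then for $\Sigma_d$ and every $h$ the problem is not strictly dissipative with respect to any closed $C^1$ submanifold of positive codimension. Moreover, there are arbitrarily small $x^0=x^{\mathrm f}$ such that, for every even $N$, an optimal trajectory keeps a fixed positive distance from $\M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Summing \eqref{eq:diss} over a period eliminates $S$. Hence (i) rules out strict dissipativity, and the equivalence follows from (i)--(iv).

(i) Remove from the open left half-plane the finitely many points at which $I-z\mathsf A$ is singular or $\phi(z)=0$. On the remaining connected set, the continuous function $|\re z|\re\chi(z)$ is positive somewhere by \eqref{eq:rechi}, and it tends to $0$ as $z\to0$. So it takes a value in $(0,1)$ at some point $z$.

Identify $\R^2$ with $\mathbb C$, let $hA$ be multiplication by $z$, and let $B=I$. Then $G$ is invertible, so $x_k=\varepsilon e^{\ii k\theta}$ is a trajectory with inputs in $\U$ for small $\varepsilon>0$. Along it, $\bar x=-\frac\ii2\cot(\theta/2)\,\delta$. If $-\frac12\cot(\theta/2)=\operatorname{Im}\chi(z)$, then \eqref{eq:loss0} gives
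\[
D=|\delta|^2\re\chi(z)\,\big(|\re z|\re\chi(z)-1\big)<0 .
\]
The sign persists for a nearby $\theta\in2\pi\mathbb Q$. Over a period, the total supply equals the total loss.

(ii) By Lemma~\ref{le:squares} we may assume that $A$ is Hurwitz. Then $(C,A)$ is observable, because $e^{tA}$ preserves the norm on the unobservable subspace. The density of $\mu$ is positive almost everywhere. If the integral in \eqref{eq:loss} vanishes, expansion at $\omega=\infty$ gives $CA^j\delta=0$ for all $j\ge0$, so $\delta=0$. Hence $D\ge c(|C\hat x|^2+|\delta|^2)$. The identity
\begin{equation}\label{eq:Cx}
Cx=C\hat x+C\big(\chi(hA)-\tfrac12I\big)\delta
\end{equation}
now yields $D\ge c|Cx|^2$.

(iii) By \eqref{eq:degree} we have $\gamma>0$. Let $L=C(\chi(hA)-\frac12I)$ on $\Xd$ and $L=0$ on $\Xc$. Then \eqref{eq:loss} and \eqref{eq:Cx} give \eqref{eq:drift} with $\tau=1$ for all $(x,u)\in\R^n\times\R^m$, and Lemma~\ref{le:quartic} proves the positive claim.

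For the negative claims in (iii) and (iv) we introduce coordinates for $\Sigma_d$. Let $p=e_1^\top x$ and $\eta=\gamma h\,e_1^\top Ax$, and let $Wx\in\R^{2q}$ collect the numbers
\[
e_1^\top(h^2A^2+\omega_j^2I)^{-1}x,\qquad e_1^\top hA(h^2A^2+\omega_j^2I)^{-1}x,\qquad j=1,\dots,q .
\]
Then $(p,Wx)$ for odd $d$, and $(p,\eta,Wx)$ for even $d$, are linear coordinates on $\R^d$. Indeed, a linear relation between them, multiplied by $\prod_j(h^2A^2+\omega_j^2I)$, would give $e_1^\top P(hA)=0$ for a nonzero polynomial $P$ of degree less than $d$. This contradicts observability. For a step with $Wx_k=Wx_{k+1}=0$, formula \eqref{eq:loss} becomes
\begin{equation}\label{eq:chain}
D/h=\big(\tfrac12(p_k+p_{k+1})-(\eta_{k+1}-\eta_k)\big)^2+\gamma(p_{k+1}-p_k)^2 .
\end{equation}
Since $G=h\phi(hA)$ is invertible, every sequence in a small ball around $0$ is a trajectory with inputs in $\operatorname{int}\U$.

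Let $d$ be even, fix a small $\varepsilon>0$, and keep $Wx_k=0$. The step with $p_0=p_1=\eta_1=\varepsilon$ and $\eta_0=0$ starts outside $\M$ and has $D=0$. This excludes $S=H$. Next, for $\theta=2\pi/j$ with an integer $j\ge4$, take the periodic trajectory
\[
\eta_k=\varepsilon\sin k\theta,\qquad p_k=2\varepsilon\tan(\theta/2)\cos k\theta .
\]
The first square in \eqref{eq:chain} vanishes, so $D\le c\theta^4$ with $c$ independent of $j$. The mean of $\cos^2k\theta$ is $\frac12$, so at least a third of the indices satisfy $|\cos k\theta|\ge\frac12$, and then $\dist(x_k,\M)=|p_k|\ge\varepsilon\theta/2$. Summing \eqref{eq:diss} over a period gives $\alpha(\varepsilon\theta/2)\le3c\theta^4$. By monotonicity, $\alpha(t)=O(t^4)$.

(iv) Now $\gamma=0$ and $\eta=0$. Choose a small $v$ with $Wv=0$ and $e_1^\top v\ne0$. By \eqref{eq:chain}, the trajectory $x_k=(-1)^kv$ has no loss. It is optimal because $D\ge0$, which proves the last claim. By \eqref{eq:loss}, small constant trajectories in $\M$ have no loss either. A closed set $\M'$ satisfying \eqref{eq:diss} must contain all periodic trajectories without loss, hence a neighborhood of $0$ in $\M\cup\R v$. If $\M'$ is a $C^1$ submanifold, its tangent space at $0$ thus contains $\M+\R v=\R^d$.
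\end{proof}

For the midpoint rule we can also decide each system separately. The criterion involves only the system matrices, whereas that of \cite[Proposition~4]{SSSW25} refers to the optimal controls and to $S=H$.

\begin{proposition}\label{pr:midpoint}
For the implicit midpoint rule and any $h>0$, problem \eqref{eq:ocp} is strictly dissipative with respect to $\M$ if and only if $RQB=0$. In that case one can take a continuous $S$ and $\alpha(t)=ct^4$.
\end{proposition}
\begin{proof}
Here $\hat x=\bar x$ and $D=h|C\bar x|^2$. If $CB=0$, then $Cx=C(I-\frac h2A)\bar x$. So \eqref{eq:drift} holds for all $(x,u)$ with $\tau=-1$ and $L=\frac12C(I-\frac h2A)$, and Lemma~\ref{le:quartic} applies. Otherwise, choose a small $u$ with $CBu\ne0$. Then $u_k=(-1)^ku$, $x_k=-\frac h2Bu_k$ is a periodic trajectory outside $\M$ with $\bar x=0$, hence with zero supply.
\end{proof}

\begin{remark}
Contrary to the expectation in \cite[Remark~10]{SSSW25}, a small step size does not restore strict dissipativity of the midpoint rule. The system $\dot x=-x+u$ is a counterexample. Reducing $h$ only reduces the amplitude of the spurious oscillation.
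\end{remark}

The positive result extends to state-dependent damping that acts in fixed directions.

\begin{proposition}\label{pr:nonlinear}
In \eqref{eq:ph}, let $R=R(x)\ge0$ be continuous, with a kernel that does not depend on $x$. Use a Gauss method with an even number of stages and any $h>0$, and let $\mathbb X\subset\R^n$ be compact. Then there is a continuous $S:\mathbb X\to[0,\infty)$ such that the inequality in \eqref{eq:diss} holds, with $\M'=\ker R(0)Q$ and $\alpha(t)=ct^4$, for all steps whose end points and stage values lie in $\mathbb X$.
\end{proposition}
\begin{proof}
Let $C=R(0)^{1/2}$. Gauss methods have $b_i>0$ and satisfy the exact balance $D=h\sum_ib_iX_i^\top R(X_i)X_i$, see \cite[Section~3.3]{Mehrmann19}. By compactness and the constancy of the kernel,
\[
|CX_i|\le c\sqrt D,\qquad |(R(X_i)-R(0))X_i|\le c|CX_i| .
\]
The step therefore satisfies the equations \eqref{eq:rk} of the linear system with damping $R(0)$, up to defects of size $O(\sqrt D)$. Hence the stage values and the end point of the linear step from $(x,u)$ differ from $X_i$ and $x^+$ by $O(\sqrt D)$. By the same balance, the loss of the linear step is $O(D)$. So \eqref{eq:drift} passes from the linear step to the nonlinear one, with a larger $c_0$. By part 1) of Lemma~\ref{le:quartic} we can take $S=H-S_1/c_1$ plus a constant.
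\end{proof}

\section{Turnpike without a quadratic dissipation inequality}\label{se:turnpike}
We return to linear systems. Fix $x^{\mathrm f}$ and a compact set $\mathbb X_0$ of initial states, on which constants may now depend.

\begin{assumption}\label{as:reach}
The discrete system can be steered from each $x^0\in\mathbb X_0$ to $0$, and from $0$ to $x^{\mathrm f}$, by finitely many inputs in $\operatorname{int}\U$.
\end{assumption}

\begin{assumption}\label{as:bounded}
The optimal trajectories for all $x^0\in\mathbb X_0$ and all $N$ lie in one bounded set.
\end{assumption}

Assumption~\ref{as:bounded} is also made in \cite[Assumption~14]{SSSW25}. It holds automatically if $(J-R)Q$ is Hurwitz and the method is A-stable, since $F$ then has spectral radius less than one.

\begin{theorem}\label{th:turnpike}
Let the method be energy-preserving of even degree, or let it be the midpoint rule with $RQB=0$. Under Assumption~\ref{as:reach} there is $c>0$ such that, for all $x^0\in\mathbb X_0$ and all $N$, every optimal trajectory of \eqref{eq:ocp} satisfies
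\begin{equation}\label{eq:tp4}
\sum\nolimits_{k=0}^{N-1}\dist^4(x_k,\M)\le c .
\end{equation}
If Assumption~\ref{as:bounded} holds as well, then so does the sum turnpike property
\begin{equation}\label{eq:tp2}
\sum\nolimits_{k=0}^{N-1}\dist^2(x_k,\M)\le c .
\end{equation}
\end{theorem}

By Theorem~\ref{th:main}(iii), there need not be a quadratic dissipation inequality from which \eqref{eq:tp2} would follow. We use the optimality conditions instead. Lemma~\ref{le:decay} below leads to a bounded contribution from each dyadic time scale, hence to a bound of order $\log N$. Lemmas~\ref{le:shift} and~\ref{le:count} remove the logarithm.

\subsection*{Comparison trajectories and multipliers}
Suppose that Assumption~\ref{as:reach} holds. Since $D$ is a nonnegative quadratic form, we can write $D=|w|^2$ with $w$ linear in $(x,u)$.

Let $\mathcal V$ be the reachable subspace of $(F,G)$. Then $\mathbb X_0$ lies in the subspace $\mathcal N=\{x:F^nx\in\mathcal V\}$. For $k\ge n$, consider the states that can be steered to $0$ in $k$ steps by inputs at distance more than $1/k$ from $\R^m\setminus\U$. They form an open subset of $\mathcal N$, because the $k$-step input-to-state map is onto $\mathcal V$. These sets cover $\mathbb X_0$, so finitely many of them do.

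Consequently there are $N_0$ and $r>0$ with the following property. For $x^0\in\mathbb X_0$ and $N\ge N_0$, there is a feasible trajectory $(\tilde x,\tilde u)$ that rests at the origin for all but $N_0$ steps, and the balls of radius $r$ around $0$ and around each $\tilde u_k$ lie in $\U$. In particular $\|\tilde w\|\le c$. Horizons $N<N_0$ are trivial for Theorem~\ref{th:turnpike} and are ignored from now on.

Let $(x,u)$ be optimal. The problem is convex and $\tilde u$ is an interior point of $\U^N$. By the sum rule for subdifferentials \cite[Theorem~23.8]{Rockafellar70}, there are $\nu_k\in\R^m$ with
\begin{equation}\label{eq:normal}
\nu_k^\top(u_k-v)\ge0\qquad\text{for all }v\in\U,\ 0\le k<N,
\end{equation}
such that $\langle w,w'\rangle+\langle\nu,u'\rangle=0$ for every trajectory $(x',u')$ with unconstrained inputs and $x_0'=x_N'=0$. Taking $u'=u-\tilde u$ gives $\|w\|^2+r\sum_k|\nu_k|\le\|w\|\|\tilde w\|$, and therefore
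\begin{equation}\label{eq:apriori}
\sum\nolimits_{k=0}^{N-1}\big(|w_k|^2+|\nu_k|\big)\le c .
\end{equation}

\subsection*{Flat coordinates}
Now let Assumption~\ref{as:bounded} hold too. Continue the optimal trajectory by $u_k=0$ for $k\ge N$. It stays bounded, because $H$ does not increase without input, and $x_k\in\mathcal V$ for $k\ge n$.

The Brunovsk\'y form \cite{Brunovsky70} of the system on $\mathcal V$ provides polynomial matrices $\Xi,U,T$ such that
\begin{equation}\label{eq:flat}
x=\Xi(\sigma)\xi,\qquad u=U(\sigma)\xi,\qquad w=T(\sigma)\xi
\end{equation}
is a trajectory for every sequence $\xi$ in $\R^m$. Conversely, every trajectory in $\mathcal V$ has this form, with $\xi_k$ a fixed linear function of $(x_k,u_k)$. So the optimal trajectory satisfies \eqref{eq:flat} for $k\ge n$, with $|\xi_k|\le c$.

We absorb the right unimodular factor of the Smith form of $T$ into $\xi$, which preserves this bound. Then $T=E\Lambda$ with $E$ unimodular and $\Lambda$ rectangular diagonal. Let the finite set $\Z$ consist of $1$ and of the zeros on the unit circle of the nonzero entries of $\Lambda$. We have
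\begin{equation}\label{eq:smith}
\dist(z,\Z)\,|T'(z)v|\le c\,|T(z)v|\qquad\text{for }|z|=1,\ v\in\mathbb C^m .
\end{equation}
Indeed, $T'=E'\Lambda+E\Lambda'$ and $|\Lambda v|\le c|Tv|$, and on the unit circle the logarithmic derivative of each nonzero entry of $\Lambda$ is $O(1/\dist(z,\Z))$.

Let $n_1\ge n$ bound the degrees of $\Xi$, $U$ and $T$. We omit the argument $\sigma$ where convenient. The optimality condition gives
\begin{equation}\label{eq:EL}
\langle w,T\zeta\rangle+\langle\nu,U\zeta\rangle=0\qquad\text{for all $\zeta$ supported in }\{k:n_1<k<N\}.
\end{equation}

\begin{lemma}\label{le:decay}
For every integer $K\ge1$ we have $e(K):=\sum_{K\le k\le N-K}(|w_k|^2+|\nu_k|)\le c/K$.
\end{lemma}
\begin{proof}
In \eqref{eq:EL}, take $\zeta_k=\xi_k$ for $K+n_1\le k\le N-K$ and $\zeta_k=0$ otherwise. For $K+n_1\le k\le N-K-n_1$ the summand is $|w_k|^2+\nu_k^\top u_k\ge|w_k|^2+r|\nu_k|$. At most $2n_1$ other summands are nonzero. Their indices lie in $[K,N-K]$, and they are $O(|w_k|+|\nu_k|)$. With \eqref{eq:apriori}, it follows that the numbers $e_i=e(in_1)$ satisfy
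\[
e_{i+1}^2\le c_3(e_i-e_{i+1})
\]
for some constant $c_3$. By induction, $e_i\le\Gamma/i$ with $\Gamma=\max\{e_1,2c_3\}$. Indeed, $e_i\le\Gamma/i$ and $e_{i+1}>\Gamma/(i+1)$ would give $\Gamma<c_3(i+1)/i\le2c_3$. The claim follows from \eqref{eq:apriori} and the monotonicity of $e$.
\end{proof}

\subsection*{Almost periodicity}
Fix a smooth $\varphi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $K_0\ge8n_1$ be a power of two. For integers $K\ge K_0$ and $k_0\in[8K,N-8K]$ put
\[
\beta_k=\varphi\Big(\frac{k-k_0}{K}\Big),\qquad\tilde\beta_k=\varphi\Big(\frac{k-k_0}{3K}\Big).
\]
The estimates with these cut-offs involve only indices with $|k-k_0|\le7K$. Over these indices, $\sum(|w_k|^2+|\nu_k|)\le c/K$ by Lemma~\ref{le:decay}. For a polynomial matrix $P$ let $\dot P(z)=zP'(z)$. For a bounded sequence $g$ and $\vartheta\in\{\beta,\beta^2,\tilde\beta\}$, Taylor's formula gives
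\begin{equation}\label{eq:product}
(P(\vartheta g))_k=\vartheta_k(Pg)_k+(\vartheta_{k+1}-\vartheta_k)(\dot Pg)_k+O(K^{-2}),
\end{equation}
and all terms vanish outside a set of $O(K)$ indices. Finally, let
\[
\epsilon(j)=\max_{z\in\Z}|z^j-1| .
\]

\begin{lemma}\label{le:shift}
For integers $1\le j\le K/2$ we have $\|(\sigma^j-1)(\beta w)\|^2\le cK^{-1}\big(\epsilon(j)+j/K\big)$.
\end{lemma}
\begin{proof}
Let $\Delta_j=2-\sigma^j-\sigma^{-j}$ and $\zeta=\beta^2\Delta_j\xi$. By \eqref{eq:product}, $U\zeta=\beta^2\Delta_ju+O(K^{-1})$. Since $u_{k\pm j}\in\U$, condition \eqref{eq:normal} gives $\nu_k^\top(\Delta_ju)_k\ge0$. Hence $\langle\nu,U\zeta\rangle\ge-cK^{-2}$, and \eqref{eq:EL} yields $\langle w,T\zeta\rangle\le cK^{-2}$.

We expand $T\zeta$ by \eqref{eq:product}. In the middle term, $\xi$ may be replaced by $\tilde\beta\xi$, because $\tilde\beta=1$ at all indices involved. The Cauchy--Schwarz inequality then gives
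\begin{equation}\label{eq:cacc}
\langle w,\beta^2\Delta_jw\rangle\le cK^{-3/2}\|\dot T\Delta_j(\tilde\beta\xi)\|+cK^{-2}.
\end{equation}
On the unit circle,
\[
|2-z^j-z^{-j}|\le2|z^j-1|\le2\epsilon(j)+2j\dist(z,\Z).
\]
Moreover, $\|\tilde\beta\xi\|\le cK^{1/2}$, and $\|T(\tilde\beta\xi)\|\le cK^{-1/2}$ by \eqref{eq:product}. Plancherel's identity and \eqref{eq:smith} therefore give
\[
\|\dot T\Delta_j(\tilde\beta\xi)\|\le c\,\epsilon(j)\|\tilde\beta\xi\|+cj\|T(\tilde\beta\xi)\|\le cK^{1/2}\big(\epsilon(j)+j/K\big).
\]
Insert this into \eqref{eq:cacc}. The claim follows, because $\|(\sigma^j-1)(\beta w)\|^2=\langle\beta w,\Delta_j(\beta w)\rangle$ differs from the left-hand side of \eqref{eq:cacc} by at most $c(j/K)K^{-1}$.
\end{proof}

We will apply this with $j$ somewhat smaller than $\sqrt K$ and $\epsilon(j)$ small. Such a $j$ need not exist at every scale. A variant of Dirichlet's pigeonhole argument shows that the exceptions are few, whatever the arithmetic of $\Z$.

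\begin{lemma}\label{le:count}
Let $0<\varepsilon\le\frac12$. For all but at most $c\log(1/\varepsilon)$ integers $i\ge1$, the interval $[\frac124^i,2\cdot4^i]$ contains an even integer $j$ with $\epsilon(j)\le\varepsilon$.
\end{lemma}
\begin{proof}
Take $\kappa$ exceptional integers $i$ and form the $2^\kappa$ subset sums of the corresponding numbers $4^i$. The difference of two distinct sums is even, and its modulus lies in $[\frac234^i,\frac434^i]$ for an exceptional $i$. As $j$ runs through these sums, the points $(z^j)_{z\in\Z}$ thus have mutual distances greater than $\varepsilon$ in the maximum norm. Hence $2^\kappa\le\lceil2\pi/\varepsilon\rceil^{\#\Z}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:turnpike}]
By \eqref{eq:apriori}, the optimal cost is bounded. Summing the dissipation inequality of Theorem~\ref{th:main}(iii) or Proposition~\ref{pr:midpoint} gives \eqref{eq:tp4}.

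We turn to \eqref{eq:tp2}. In both cases \eqref{eq:drift} holds on all of $\R^n\times\R^m$, so the two vectors on its left-hand side are linear functions of $w$. With $\nabla=\sigma-\tau$ and $\eta=Lx$, there are thus matrices $M_1,M_2$ such that
\begin{equation}\label{eq:eta}
\nabla Cx=M_1w,\qquad Cx=\nabla\eta+M_2w,\qquad\text{and so}\qquad\nabla^2\eta=(M_1-M_2\nabla)w .
\end{equation}
By \eqref{eq:apriori}, it suffices to bound $\sum_k|(\nabla\eta)_k|^2$.

\emph{Step 1: localization.} Fix $K$ and $k_0$ as above, and let $f=\beta\eta$. By \eqref{eq:tp4}, \eqref{eq:eta} and the Cauchy--Schwarz inequality, the sum of $|(\nabla\eta)_k|^2$ over $|k-k_0|\le3K$ is at most $cK^{1/2}$. Apply \eqref{eq:product} with $P=(z-\tau)^2$ and $\dot P=2z(z-\tau)$. It shows that $\nabla^2f$ differs from $(M_1-M_2\nabla)(\beta w)$ by a sequence of norm at most $cK^{-3/4}$. With Lemma~\ref{le:shift} we obtain, for $1\le j\le\sqrt K$,
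\begin{equation}\label{eq:three}
\|f\|^2\le cK,\qquad\|\nabla^2f\|^2\le\frac cK,\qquad\|(\sigma^j-1)\nabla^2f\|^2\le\frac cK\big(\epsilon(j)+K^{-1/2}\big).
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
\|\nabla f\|^2\le\|f\|\,\|\nabla^2f\|\le c .
\end{equation}

\emph{Step 2: a better bound at most scales.} Let $0<t\le\frac12$ and let $j\ge2$ be even. Write $z=\tau e^{\ii\theta}$ with $|\theta|\le\pi$, and put $g=|z-\tau|$, so that $\frac2\pi|\theta|\le g\le|\theta|$. Then
\begin{equation}\label{eq:symbol}
g^2\le\frac{t^2}K+3j^2g^4+\frac{4K^2}{t^4j^2}\,|z^j-1|^2g^4 .
\end{equation}
The first term suffices if $g^2\le t^2/K$, and the second if $|\theta|\ge1/j$. In the remaining case, $g^2\le K^2t^{-4}g^6$ and $|z^j-1|=|e^{\ii j\theta}-1|\ge jg/2$, so the third term suffices.

Let $K\ge t^{-16}$ be a power of two, and define $i\ge1$ by $2\cdot4^i\le t\sqrt K<8\cdot4^i$. Suppose that $i$ is not exceptional in Lemma~\ref{le:count} for $\varepsilon=t^8$. Then there is an even $j\in[t\sqrt K/16,t\sqrt K]$ with $\epsilon(j)\le t^8$. Plancherel's identity, \eqref{eq:symbol} and \eqref{eq:three} give
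\begin{equation}\label{eq:fine}
\|\nabla f\|^2\le c\Big(t^2+\frac{j^2}K+\frac K{t^4j^2}\,t^8\Big)\le ct^2,
\end{equation}
with $c$ independent of $t$, $K$ and $k_0$. Each $i$ arises from at most four powers of two $K$, and there are $O(\log(1/t))$ powers of two below $t^{-16}$. So \eqref{eq:fine} holds for every $k_0$, except at $O(\log(1/t))$ powers of two $K$.

\emph{Step 3: summation.} For a power of two $K\in[K_0,N/16]$, let $s_K$ be the maximum of $\|\nabla f\|^2$ over $k_0$. Let $c_4$ be the larger of the constants in \eqref{eq:crude} and \eqref{eq:fine}. Then $s_K\le c_4$. By Step 2 with $t=2^{-\kappa}$, $\kappa\ge1$, at most $c\kappa$ of the numbers $s_K$ exceed $c_44^{-\kappa}$. Hence
\[
\sum\nolimits_Ks_K\le c\sum\nolimits_{\kappa\ge1}\kappa\,4^{1-\kappa}\le c .
\]
The indices with $8K\le\min\{k,N-k\}<16K$ are covered by at most $16$ intervals $[k_0,k_0+K)$ with $k_0\in[8K,N-8K]$, and on each of them $\nabla\eta=\nabla f$. As $K$ varies, this accounts for all but at most $16K_0$ indices, at which $\nabla\eta$ is bounded. Thus $\sum_k|(\nabla\eta)_k|^2\le c$, which proves \eqref{eq:tp2}.
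\end{proof}

\begin{remark}
For the methods in Theorem~\ref{th:main}(ii), estimate \eqref{eq:tp2} follows directly from $D\ge c|Cx|^2$ and the comparison trajectory. The example in Theorem~\ref{th:main}(iv) satisfies both assumptions, and its sum in \eqref{eq:tp2} grows linearly in $N$. Hence an A-stable method yields the sum turnpike property for all problems satisfying Assumptions~\ref{as:reach} and~\ref{as:bounded} if and only if it is not energy-preserving of odd degree.
\end{remark}

\section{Examples}\label{se:examples}
We apply the results to the two systems simulated in \cite[Section~6]{SSSW25}. In this section subscripts denote components.

{\it Example 1:} The mass-spring-damper system of \cite[Section~5]{Schaller21} has $Q=I$, $B=e_1$ and
\[
J=\begin{bmatrix}0&0&1\\0&0&-1\\-1&1&0\end{bmatrix},\qquad
R=\begin{bmatrix}1&-1&0\\-1&1&0\\0&0&0\end{bmatrix},\qquad\M=\{x:x_1=x_2\}.
\]
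Since $RB\ne0$, Proposition~\ref{pr:midpoint} shows that the midpoint rule fails for every storage function and every step size. The input $\pm u$ sustains the oscillation $x_1-x_2=\mp hu/2$ at no cost. This is consistent with the loss of the turnpike reported in \cite{SSSW25}. The DDR with $h=1$ has a turnpike, but at the plane $x_1-x_2+x_3=0$. For the two-stage Gauss method, \eqref{eq:loss} reads
\[
D=h\Big(\bar x_1-\bar x_2+\frac h6(\delta_1-\delta_2-\delta_3)\Big)^2+\frac h{12}(\delta_1-\delta_2)^2 .
\]
This fourth-order scheme is strictly dissipative with respect to the physical plane $x_1=x_2$ for every $h$. Under Assumption~\ref{as:reach}, its optimal trajectories satisfy \eqref{eq:tp4}.

{\it Example 2:} The nonlinear system taken in \cite{SSSW25} from \cite{Karsai24} has constant $J$, diagonal $Q$ and $R(x)=\operatorname{diag}\big(\frac14(4|x|^2+1)^2,0\big)$. Its conservative set is the line $x_1=0$, which the DDR with $h=1$ moves to $2x_1+x_2=0$. The kernel of $R(x)$ is constant. By Proposition~\ref{pr:nonlinear}, every Gauss method with an even number of stages gives strict dissipativity with respect to $x_1=0$ on compact sets.

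\section{Conclusion}\label{se:conclusion}
For linear pH systems with bounded inputs held over each step, we classified the Runge--Kutta methods that preserve strict dissipativity of the minimal energy problem. Among energy-preserving methods, the parity of the degree decides. Even degree gives a quartic dissipation rate, which is optimal in general. Under reachability and boundedness assumptions it also gives the quadratic sum turnpike property.

We have not tracked how the constants depend on $h$, and we do not know whether Assumption~\ref{as:bounded} is needed for \eqref{eq:tp2}. Systems with a state-dependent interconnection matrix or a curved conservative manifold are not covered.

\end{document}
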